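\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newenvironment{proof}[1]{\par\medskip\noindent{\bf Proof of #1:} }{\hfill $\square$\par\medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf A Hammersley--Clifford theorem for positive densities\\
with Delaunay interactions on graphs with Euclidean edges}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
We characterise, on an arbitrary graph with Euclidean edges, the positive
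densities whose conditional intensity at a point depends on the configuration
only through the Delaunay neighbours of that point. They are the products of
factors attached to cliques, a factor being present when a region determined by
its clique contains no further points. For generic configurations, the order of
interaction is bounded sharply in terms of the number of independent cycles, and
is at most four on planar graphs. Positive Markov functions in the wider sense of
Baddeley and M\o ller are shown to have an ordinary clique factorisation on the
configurations whose covering radius is less than one sixth of the girth. This
restriction can be removed only on trees. We also show that a truncated Delaunay
relation satisfies the Baddeley--M\o ller consistency conditions on every graph.\\[0.1in]
{\em Keywords \& Phrases:} Delaunay neighbours; Girth; Graph with Euclidean edges;
Hammersley--Clifford theorem; Markov point process.\\[0.1in]
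{\em 2020 Mathematics Subject Classification:} 60G55, 60D05.
}
\end{quote}

\section{Introduction}

Events on roads, rivers or dendrites are naturally modelled by point processes on
a linear network \cite{OS} or, more generally, on a graph with Euclidean edges
\cite{AMR}. Cycles are a recurring obstacle in this field, since constructions
that work on a tree often lose their properties once a cycle is present
\cite{BNRM}. A review centred on Cox processes is given in \cite{MR}.

The same obstacle arises for analogues of renewal processes. Van Lieshout
\cite{Lies} proposed to use the nearest-neighbour Markov processes of Baddeley and
M\o ller \cite{BM}, two points being neighbours when their Voronoi cells meet. She
proved that on a tree, and for configurations in general position, this Delaunay
relation satisfies the consistency conditions of \cite{BM}, and deduced that its
Markov functions are products over points and neighbouring pairs. She also
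observed that the conditions fail on a triangle. For graphs with cycles she
therefore introduced a different, local relation, which is consistent if the graph
has no triangles (this hypothesis appears in the journal version). We know of no
factorisation theorem for the Delaunay relation itself on general graphs. In
Euclidean space, Dereudre et al.\ \cite{DDG} study potentials that act on a set of
points only if some region is empty, and Jahnel and K\"ulske \cite{JK} represent
quasilocal specifications by hyperedge potentials. Neither paper characterises
dependence on Delaunay neighbours.

Our aim is to obtain such a characterisation on all graphs. Call a positive density
{\em strictly Markov\/} if its conditional intensity at $u$ is a function of $u$ and
the Delaunay neighbours of $u$. On a tree, this is equivalent to the Markov property
used in \cite{Lies}. The main result, Theorem~\ref{t:main}, states that on any graph
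the strictly Markov densities are exactly the products of measurable factors
attached to a clique together with an empty region. The regions come from an
explicit list, with boundedly many for each clique, and general position is not
needed. Cycles may create interactions between more than two points, and we
determine their largest possible order for generic configurations.

The Markov property of \cite{BM,Lies} also lets the conditional intensity depend on
the relations among the neighbours. For positive functions in this wider class,
Theorem~\ref{t:fine} extends the factorisation of \cite{Lies} to every graph, on the
configurations whose covering radius is less than one sixth of the girth. We do not
describe the wider class on the remaining configurations. Densities with zeros are
treated only for a truncated relation, which equals the Delaunay relation on trees
and which, by Theorem~\ref{t:trunc}, is consistent on all graphs.

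The proofs use M\"obius inversion, as does Grimmett's proof \cite{Grim} of the
classical theorem. We expand around a dense configuration instead of the empty one,
by means of the successive differences familiar from Choquet's theorem on random
sets \cite{Math}. The truncation is that of alpha shapes \cite{EKS}, and its
threshold corresponds to the scale, one third of the girth, up to which a metric
graph is homotopy equivalent to its Rips complex \cite{Virk}.

Section~\ref{S:prelim} fixes notation. The results are stated in
Section~\ref{S:results}. The lemmata are proved in Section~\ref{S:lemmata} and the
theorems in Section~\ref{S:theorems}.

\section{Preliminaries}\label{S:prelim}

\subsection{Graphs with Euclidean edges}

Throughout, $(V,E,\Phi)$ is a graph with Euclidean edges \cite{AMR,Lies}. Thus
$(V,E)$ is a finite, simple, connected graph, assumed to have at least one edge, and
$\Phi$ identifies each edge with a bounded interval. Gluing the closed intervals at
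the vertices yields the network $L$. Under the weighted shortest path metric $d$,
the network is compact and any two points are joined by a geodesic. We put
$d(\xi,\emptyset)=\infty$ and
\[
B(\xi,r)=\{\eta: d(\xi,\eta)<r\},\qquad \bar B(\xi,r)=\{\eta: d(\xi,\eta)\le r\}.
\]
The {\em girth\/} $g$ is the length of a shortest cycle, with $g=\infty$ for a tree.
Writing $n(\cdot)$ for cardinality, $\kappa=n(E)-n(V)+1$ is the number of
independent cycles.

\subsection{Configurations and differences}

A configuration is a finite subset of $L$. The space of configurations carries the
$\sigma$-algebra generated by the counts. A configuration $\xx$ is {\em fine\/} if
its covering radius $\max_{\xi\in L}d(\xi,\xx)$ is less than $g/6$. Supersets of fine
configurations are fine, and on a tree all non-empty configurations are fine. We
call $\xx$ {\em generic\/} if no vertex is equidistant from two of its points. Since
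spheres in $L$ are finite sets, a point process that has a density with respect to
the unit rate Poisson process is almost surely generic.

For a real function $H$ of configurations, set
$\nabla_uH(\xx)=H(\xx)-H(\xx\cup\{u\})$. These operators commute, and we write
$\nabla_T=\prod_{u\in T}\nabla_u$ for finite $T$. Applying the identity
\begin{equation}\label{e:step}
H(\xx)=H(\xx\cup\{q\})+\nabla_qH(\xx)
\end{equation}
to each point $q$ of a finite set $X$ gives
\begin{equation}\label{e:mobius}
H(\xx)=\sum_{T\subseteq X}\nabla_TH\bigl(\xx\cup(X\setminus T)\bigr).
\end{equation}
The terms with $T\cap\xx\ne\emptyset$ are zero.

\subsection{Measurable interaction functions}

Fix a countable dense set $Z\subset L$ that contains $V$, and let
$\nu(\xx)=n(\xx\setminus Z)$. The following lemma reduces the construction of
measurable interaction functions to finite problems.

\begin{res}\label{L:select}
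Let $\cX$ be a measurable family of configurations, $J$ a finite set and
$\chi_j(\yy|\xx)$, $j\in J$, measurable functions. For real functions
$\varphi=(\varphi_j)_{j\in J}$ put
\[
H_\varphi(\xx)=\sum_{j\in J}\sum_{\yy\subseteq\xx}\chi_j(\yy|\xx)\,\varphi_j(\yy),
\qquad \xx\in\cX .
\]
Let $\cM$ be a linear space of measurable functions on $\cX$ that contains
$H_\varphi$ for all measurable $\varphi$ and has the following property.
\begin{itemize}
\item[(A)] Suppose that $H\in\cM$ vanishes on $\{\nu<n\}$ and that
$Y\subset L\setminus Z$ has $n\ge0$ points. Then, given finitely many $\xx\in\cX$
with $\xx\setminus Z=Y$, there is a $\varphi$ such that $H=H_\varphi$ at these $\xx$
and $\varphi_j(\yy)=0$ unless $Y\subseteq\yy$.
\end{itemize}
Then every $H\in\cM$ equals $H_\varphi$ for some measurable $\varphi$.
\end{res}

\section{Nearest-neighbour Markov point processes}\label{S:results}

\subsection{The Delaunay relation}

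\begin{defn}
The Voronoi cell of $x\in\xx$ is $C(x|\xx)=\{\xi\in L:d(\xi,x)=d(\xi,\xx)\}$. A point
$\xi\in C(u|\xx)\cap C(v|\xx)$ is called a witness of $u$ and $v$, of radius
$d(\xi,\xx)$. The points $u,v\in\xx$ are Delaunay neighbours, $u\sim_\xx v$, if they
have a witness.
\end{defn}

A subset of $\xx$ whose points are pairwise related is a {\em clique\/} of $\xx$; this
includes the empty set and singletons. A witness of $u$ and $v$ remains a witness,
of the same radius, when other points are deleted. We refer to this as
{\em monotonicity}. The usual empty ball criterion takes the following form.

\begin{res}\label{L:ball}
Let $u,v\in\xx$ be distinct. If $u,v\in\bar B(\xi,r)$ and $B(\xi,r)$ contains no point
of $\xx\setminus\{u,v\}$, then $u$ and $v$ have a witness of radius at most $r$.
\end{res}

The next lemma extends the bound two on clique sizes in trees \cite{Lies}.

\begin{res}\label{L:size}
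Let $\xx$ be generic. Then no point of $L$ lies in three Voronoi cells. Every clique
of $\xx$ has at most $(3+\sqrt{8\kappa+1})/2$ points, and at most four if $(V,E)$ is
planar.
\end{res}

\subsection{The truncated Delaunay relation}

For a family of relations $\sim_\xx$, let $\chi(\yy|\xx)$ indicate that $\yy$ is a
clique of $\xx$ and put $N(u|\xx)=\{x\in\xx:x\sim_\xx u\}$. The consistency conditions
of \cite{BM} require the following for all $\yy\subseteq\zz$ and $u,v\notin\zz$.
\begin{itemize}
\item[(C1)] If $\chi(\yy|\zz)\ne\chi(\yy|\zz\cup\{u\})$, then
$\yy\subseteq N(u|\zz\cup\{u\})$.
\item[(C2)] If $u$ and $v$ are unrelated in $\zz\cup\{u,v\}$, then
\[
\chi(\yy|\zz\cup\{u\})+\chi(\yy|\zz\cup\{v\})=\chi(\yy|\zz)+\chi(\yy|\zz\cup\{u,v\}).
\]
\end{itemize}
The counterexample of \cite{Lies} can be placed in any graph that has a cycle.

\begin{ex}\label{x:cycle}\rm
Take an edge that lies on a cycle, and an open segment $I$ of it on which the
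distance to each vertex is strictly monotone. Any configuration
$x_1<\dots<x_n$ in $I$ is generic. For $1<i<n$, the cell of $x_i$ lies between
$x_{i-1}$ and $x_{i+1}$, so these two points are its only other neighbours. Moreover
$x_1\sim_\xx x_n$, because the connected set $L\setminus(x_1,x_n)$ is covered by their
two closed cells. The relation is therefore cyclic adjacency. With
$\yy=\zz=\{x_1,x_2,x_3\}$ and $x_1<u<x_2<v<x_3$, both (C1) and (C2) fail.
\end{ex}

\begin{defn}
The truncated Delaunay relation is defined by $u\approx_\xx v$ if $u$ and $v$ have a
witness in $\xx$ of radius less than $g/6$.
\end{defn}

This relation is monotone and is not affected by subdividing edges. It agrees with
$\sim_\xx$ when $\xx$ is fine, and always on a tree.

\begin{res}\label{L:centre}
Suppose that $n(\yy)\ge2$ and that $\yy$ is a $\approx$-clique of some configuration.
Then there are $c\in L$ and $r<g/6$ with $d(c,y)=r$ for all $y\in\yy$ such that, for
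every $\xx\supseteq\yy$, the set $\yy$ is a $\approx$-clique of $\xx$ if and only if
$\xx\cap B(c,r)=\emptyset$.
\end{res}

By Lemmata~\ref{L:size} and~\ref{L:centre}, the $\approx$-cliques of a generic
configuration have at most two points.

\begin{thm}\label{t:trunc}
On every graph with Euclidean edges, the truncated Delaunay relation satisfies
(C1)--(C2) for all configurations.
\end{thm}

For trees, this is the consistency theorem of \cite{Lies} without the assumption of
general position. The constant $1/6$ cannot be increased: three equally spaced points
on a circle would then form a clique, and adding a fourth point would violate (C1).

\subsection{Markov functions}

For $u\notin\xx$, write $\partial(u|\xx)=N(u|\xx\cup\{u\})\setminus\{u\}$.

\begin{defn}
A function $p\ge0$ of configurations is Markov \cite{BM,Lies} if, whenever
$p(\xx)>0$, it is positive on all subsets of $\xx$ and, for $u\notin\xx$, the ratio
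$p(\xx\cup\{u\})/p(\xx)$ is determined by $u$, by $\partial(u|\xx)$ and by the
restrictions of $\sim_\xx$ and $\sim_{\xx\cup\{u\}}$ to $\partial(u|\xx)$. A function
$p>0$ is strictly Markov if the ratio is determined by $u$ and $\partial(u|\xx)$ alone.
\end{defn}

Under (C1)--(C2), a function is Markov if and only if it can be written as
$\prod_{\yy\subseteq\xx}\gamma(\yy)^{\chi(\yy|\xx)}$, with $0^0=0$, for an interaction
function $\gamma\ge0$ \cite[Theorem~4.13]{BM}. The latter means that $\gamma(\xx)>0$
implies $\gamma>0$ on the subsets of $\xx$ and, together with
$\gamma(N(u|\xx\cup\{u\}))>0$, implies $\gamma(\xx\cup\{u\})>0$. Hence
Theorem~\ref{t:trunc} determines the Markov functions of the truncated relation on
every graph, zeros included. From now on, the Markov properties refer to the
untruncated Delaunay relation.

Strictly Markov functions are Markov. The converse may fail because relations among
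neighbours carry information about remote points. For instance, on a circle the two
neighbours of $u$ are related in $\xx\cup\{u\}$ exactly when $n(\xx)=2$, so that
$p(\xx)=1+1\{n(\xx)=2\}$ is Markov but not strictly so.

\begin{res}\label{L:diff}
Let $p>0$ and $H=\log p$. Consider the condition
\begin{equation}\label{e:mixed}
\nabla_u\nabla_vH(\zz)=0\quad\mbox{for all } u,v\notin\zz
\mbox{ with } u\not\sim_{\zz\cup\{u,v\}}v .
\end{equation}
\begin{itemize}
\item[(a)] The function $p$ is strictly Markov if and only if (\ref{e:mixed}) holds for
all $\zz$.
\item[(b)] If $p$ is Markov, then (\ref{e:mixed}) holds for all fine $\zz$. On a tree,
positive Markov functions are strictly Markov.
\end{itemize}
\end{res}

\begin{thm}\label{t:fine}
Let $(V,E,\Phi)$ be any graph with Euclidean edges.
\begin{itemize}
\item[(a)] A function $p$ on the fine configurations is the restriction of a positive,
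measurable Markov function if and only if
\begin{equation}\label{e:clique}
p(\xx)=\prod_{\yy\subseteq\xx:\ \chi(\yy|\xx)=1}\gamma(\yy)
\end{equation}
for some measurable $\gamma>0$ and all fine $\xx$. If $\xx$ is also generic, the product
reduces to
$\gamma(\emptyset)\prod_i\gamma(\{x_i\})\prod_{i<k:\,x_i\sim_\xx x_k}\gamma(\{x_i,x_k\})$.
\item[(b)] Every positive, measurable Markov function has a factorisation
(\ref{e:clique}) valid for all $\xx$ if and only if the graph is a tree. If it is not,
some strictly Markov function has no such factorisation even on the generic
configurations.
\end{itemize}
\end{thm}

\subsection{Strictly Markov functions}

By Theorem~\ref{t:fine}(b), a factorisation that holds for all configurations needs
more than the cliques. We add to each clique a region that has to be empty.

\begin{defn}
A face is a pair $(\yy,K)$, with $\yy$ a finite subset of a closed set $K\subseteq L$,
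such that any two points of $K$ lie in some $\bar B(\xi,r)$, $r\ge0$, for which
$B(\xi,r)\subseteq K\setminus\yy$. The face occurs in $\xx$ if $\xx\cap K=\yy$.
\end{defn}

By Lemma~\ref{L:ball}, $\yy$ is a clique of every configuration in which the face
occurs. We proceed to list the faces that are needed.

Let $\Gamma$ be a connected subgraph with vertex set $W\ne\emptyset$, regarded as a
closed subset of $L$. An {\em arm\/} of $\Gamma$ is a pair $i=(a_i,e_i)$, where
$a_i\in W$ and $e_i$ is an edge at $a_i$, of length $\ell_i$ say, that does not belong
to $\Gamma$. Such an edge gives two arms if both its ends lie in $W$. For a vector
$t=(t_i)$ with $0\le t_i\le\ell_i$, form an abstract metric graph $\Gamma_t$ by
attaching to $\Gamma$, for each arm, a separate interval of length $t_i$ at $a_i$. The
other end $o_i$ of this interval is its {\em tip}. Let $\pi:\Gamma_t\to L$ be the map
that fixes $\Gamma$ and lays the $i$th interval along $e_i$. With $\delta$ the path
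metric of $\Gamma_t$ and $\min\emptyset=\infty$, put
\begin{gather*}
D_t(\xi)=\min_i\delta(\xi,o_i),\qquad
C_t(u)=\{\xi\in\Gamma_t:\delta(\xi,u)\le D_t(\xi)\},\\
\Pi(t)=\{(a,i):a\in W,\ \delta(a,o_i)=D_t(a)\}.
\end{gather*}
Thus $\Pi(t)$ records which tips are nearest to each vertex. Call $t$
{\em admissible\/} if $C_t(u)\cap C_t(v)\ne\emptyset$ for all $u,v\in\Gamma_t$. The edges
of $\Gamma$ and the attached closed intervals are the {\em pieces\/} of $\Gamma_t$.
Vectors are ordered coordinatewise.

\begin{res}\label{L:adm}
(a) If $C_t(u)$ and $C_t(v)$ meet the same piece, they intersect.
(b) If $s$ is admissible, $s\le t$ and $\Pi(s)\subseteq\Pi(t)$, then $t$ is admissible.
\end{res}

Given a set $\Pi$ of pairs $(a,i)$, let $Q=\{t:\Pi\subseteq\Pi(t)\}$. Within the box
$\prod_i[0,\ell_i]$, this set is defined by the inequalities
\[
t_i+\delta(a,a_i)\le t_k+\delta(a,a_k),\qquad (a,i)\in\Pi,\ k\mbox{ an arm},
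\]
whose constants do not depend on $t$. So $Q$ is compact, convex and closed under
coordinatewise maxima. For $\xx$ disjoint from $\Gamma$, let $\tau_i(\xx)$ be the
distance along $e_i$ from $a_i$ to the first point of $\xx$, or $\ell_i$ if there is
none. If $\{t\in Q:t\le\tau(\xx)\}$ is non-empty, it has a largest element, denoted by
$t(\xx)$. In words, $\Gamma$ is grown along its arms as far as $\xx$ and $\Pi$ allow.

\begin{defn}\label{d:standard}
The standard faces are the pairs $(\yy,K_j(\yy))$, $\yy\in\cY_j$, where $j$ ranges over
the following finite set $J$.
\begin{itemize}
\item $j=0$. Here $\cY_0=\{\yy:n(\yy)\le1\}$ and $K_0(\yy)=\yy$.
\item $j=(e,A)$, with $A$ a set of endpoints of the edge $e$. Here $\cY_j$ consists of
the $\yy\subset e\setminus A$ with $n(\yy\cup A)=2$, and $K_j(\yy)$ is the closed segment
of $e$ between the two points of $\yy\cup A$.
\item $j=(\Gamma,\Pi)$. Here $K_j(\yy)=\pi(\Gamma_{t(\yy)})$, and $\cY_j$ consists of the
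$\yy$ disjoint from $\Gamma$ for which $t(\yy)$ exists, $t(\yy)$ is admissible and
$\yy\subseteq K_j(\yy)$.
\end{itemize}
We write $\chi_j(\yy|\xx)=1\{\yy\in\cY_j,\ \xx\cap K_j(\yy)=\yy\}$.
\end{defn}

Say that a set $S\subseteq L$ is {\em round\/} if any two of its points lie in some
$\bar B(\xi,r)$, $r\ge0$, with $B(\xi,r)\subseteq S$.

\begin{res}\label{L:round}
(a) The standard faces are faces, and the $\chi_j$ are measurable.
(b) For every non-empty round set $S$ there are numbers $b_j(\yy)\in\{0,1\}$, equal to
zero unless $\yy\in\cY_j$ and $S\subseteq K_j(\yy)$, such that for all $\xx$
\begin{equation}\label{e:void}
1\{\xx\cap S=\emptyset\}=\sum_{j\in J}\sum_{\yy\subseteq\xx}\chi_j(\yy|\xx)\,b_j(\yy).
\end{equation}
\end{res}

We can now state the main result.

\begin{thm}\label{t:main}
Let $(V,E,\Phi)$ be any graph with Euclidean edges and $p$ a positive, measurable
function of configurations. Then $p$ is strictly Markov if and only if there are
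measurable functions $\gamma_j:\cY_j\to(0,\infty)$, $j\in J$, such that
\begin{equation}\label{e:main}
p(\xx)=\prod_{j\in J}\ \prod_{\yy\in\cY_j:\ \xx\cap K_j(\yy)=\yy}\gamma_j(\yy)
\qquad\mbox{for all }\xx .
\end{equation}
Each $\yy$ in the product is a clique of $\xx$. If $\xx$ is generic, then $\yy$ has at
most $(3+\sqrt{8\kappa+1})/2$ points, and at most four if $(V,E)$ is planar.
\end{thm}

The $\gamma_j$ need not be unique. The proof shows that a product of positive factors
over any family of faces is strictly Markov, provided that each $\yy$ belongs to
finitely many members of the family. This is convenient for model building.

\begin{ex}\rm
Use the faces $(\{x\},\{x\})$ and $(\{a,b\},\bar B(\xi,d(\xi,a)))$, where $\xi$ is one of
the finitely many isolated points of $\{d(\cdot,a)=d(\cdot,b)\}$. For $\beta>0$ and
measurable $h:(0,\infty)\to(0,1]$, we obtain a strictly Markov density that for generic
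$\xx$ reads
\[
p(\xx)\propto\beta^{n(\xx)}\prod_\xi h\bigl(2d(\xi,\xx)\bigr).
\]
The product runs over the points $\xi$ at which two Voronoi cells meet. On an interval
it is the product over the spacings familiar from renewal processes. On a general
network, two points interact once for every route along which they are adjacent.
\end{ex}

The bounds on the order of interaction are attained.

\begin{ex}\rm
Let $\Gamma$ be the complete graph on $k\ge3$ vertices with edges of length one, and
form $L$ by attaching a pendant edge of length four to each vertex. Then
$k=(3+\sqrt{8\kappa+1})/2$, and the graph is planar for $k=4$. Let $\yy$ have one point
on each pendant edge, at distance $t_i\in(2,3)$ from $\Gamma$. If $u\in\Gamma$, then
$C_t(u)$ contains all vertices of $\Gamma$; if $u$ lies on the $i$th interval, it
contains $a_i$. By Lemma~\ref{L:adm}(a), $t$ is admissible, so $\yy\in\cY_j$ for
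$j=(\Gamma,\emptyset)$. Hence a strictly Markov function may be prescribed freely on
such configurations.

Now choose $m$ positions on each pendant edge, all at different distances in $(2,3)$
from $\Gamma$. They give $m^k$ generic configurations. A family of faces with $n(\yy)<k$
and at most $M$ members for each $\yy$ provides at most $M((m+1)^k-m^k)$ parameters for
the $m^k$ values of $\log p$. For large $m$ this is too few, so no such family can
replace the standard faces in Theorem~\ref{t:main}.
\end{ex}

\section{Proofs of Lemmata}\label{S:lemmata}

\begin{proof}{Lemma~\ref{L:select}}
Suppose that $H\in\cM$ vanishes on $\{\nu<n\}$. For $Y\subset L\setminus Z$ with $n$
points, consider the linear system
\[
\sum_{j\in J}\sum_{\ww'\subseteq\ww}\chi_j(Y\cup\ww'|Y\cup\ww)\,\alpha_{j,\ww'}=H(Y\cup\ww),
\qquad \ww\subset Z\mbox{ finite},
\]
where the equation is replaced by $0=0$ if $Y\cup\ww\notin\cX$. The equations and
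unknowns are indexed by fixed countable sets, the data are measurable in $Y$, and by
(A) every finite subsystem is solvable.

Enumerate the equations and the unknowns $\alpha_1,\alpha_2,\dots$. Assume that
$\alpha_1,\dots,\alpha_{k-1}$ have been chosen, measurably in $Y$, so that all finite
subsystems remain solvable. The values of $\alpha_k$ for which the first $m$ equations
remain solvable form a non-empty affine subset of $\oR$. These sets decrease in $m$ and
hence are eventually constant. The element of least modulus of the $m$th set is found
from finitely many data by Gaussian elimination, so it is measurable in $Y$. Let
$\alpha_k$ be its eventual value. As each equation involves finitely many unknowns,
this recursion yields a measurable solution of the whole system.

Put $\varphi_j(\yy)=\alpha_{j,\yy\cap Z}(\yy\setminus Z)$ if $\nu(\yy)=n$, and zero
otherwise. Then $\varphi$ is measurable, and $H-H_\varphi\in\cM$ vanishes on
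$\{\nu<n+1\}$. Starting from an arbitrary $H\in\cM$, carry out this step for
$n=0,1,\dots$ and add the resulting functions $\varphi$. They have disjoint supports,
and the steps with $n>\nu(\xx)$ do not affect the value at $\xx$.
\end{proof}

\begin{proof}{Lemma~\ref{L:ball}}
Let $\zz=\xx\setminus\{u,v\}$. For $\eta$ on a geodesic from $\xi$ to $u$,
\[
d(\eta,u)\le r-d(\xi,\eta)\le d(\eta,\zz),
\]
and likewise for $v$. Along the resulting path from $u$ via $\xi$ to $v$, therefore,
$\min\{d(\eta,u),d(\eta,v)\}\le\min\{r,d(\eta,\zz)\}$. The continuous function
$d(\eta,u)-d(\eta,v)$ changes sign on this path, and any zero is a witness as required.
\end{proof}

\begin{proof}{Lemma~\ref{L:size}}
Suppose that $\xi$ has distinct nearest points $a,b\in\xx$. Then $\xi$ is not a vertex.
Geodesics from $\xi$ to $a$ and to $b$ start in opposite directions, since otherwise
they would part at a vertex equidistant from $a$ and $b$. So $\xi$ has exactly two
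nearest points. Furthermore, a point $\eta\ne\xi$ on a geodesic from $\xi$ to $a$ has $a$
as its only nearest point. Indeed, any other would be nearest to $\xi$ too, and be
reached from $\xi$ by a geodesic through $\eta$.

Given a clique of size $k\ge2$, choose for each pair $a,b$ a witness $\xi_{ab}$ and
geodesics from it to $a$ and $b$. Let $U_a$ be the union of the half-open geodesics
$[a,\xi_{ab})$. By the above, the $U_a$ are disjoint connected sets, and the $\xi_{ab}$
are distinct points outside them. Contracting the $U_a$ exhibits the complete graph on
$k$ vertices as a minor of a subdivision of $(V,E)$. Subdividing and taking minors
preserve planarity and do not increase the number of independent cycles. Hence
$(k-1)(k-2)/2\le\kappa$, and $k\le4$ in the planar case.
\end{proof}

\begin{proof}{Lemma~\ref{L:centre}}
Let $\theta:\tilde L\to L$ be the universal cover. It is a metric tree, with metric
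$\tilde d$ say, in which distinct lifts of a point are at least $g$ apart. Fix
$y_0\in\yy$ and a lift $\tilde y_0$. Each $y\in\yy$ satisfies $d(y_0,y)<g/3$, and so has
a unique lift $\tilde y$ with $\tilde d(\tilde y_0,\tilde y)<g/3$.

Let $\yy$ be a $\approx$-clique of $\xx$ and put
\[
U_y=\{\eta\in\tilde L:\ \tilde d(\eta,\tilde y)\le d(\theta(\eta),\xx),\
\tilde d(\eta,\tilde y)<g/6\},\qquad y\in\yy .
\]
Since $d(\theta(\cdot),\xx)$ is $1$-Lipschitz, $U_y$ contains the segment from any of its
points to $\tilde y$, and so is a subtree. For $y,y'\in\yy$, take a witness $\xi$ of
radius less than $g/6$. Lift the path that runs along geodesics from $y$ via $\xi$ to
$y'$, starting at $\tilde y$. It ends in a lift of $y'$ at distance less than $g/3$ from
$\tilde y$, hence less than $g$ from $\tilde y'$. So it ends in $\tilde y'$, and the lift
of $\xi$ belongs to $U_y\cap U_{y'}$. By the Helly property of subtrees, all $U_y$ have a
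common point $\eta$. Then
\[
\tilde d(\eta,\tilde y)=d(\theta(\eta),\xx)=:R<g/6\qquad\mbox{for all }y\in\yy .
\]

Let $\tilde c$ be the point nearest to $\eta$ in the subtree spanned by the $\tilde y$.
All $\tilde y$ are at distance $r=R-\tilde d(\eta,\tilde c)$ from $\tilde c$, and
$\tilde c$ lies on the segment between two of them. Therefore $2r$ is the diameter of
the set of lifts and $\tilde c$ is the midpoint of every pair at that distance. In
particular, $r$ and $c=\theta(\tilde c)$ do not depend on $\xx$. Now
$d(c,\xx)\ge R-\tilde d(\eta,\tilde c)=r$ and $d(c,y)\le r$ for $y\in\yy$. Thus
$d(c,y)=r$ and $\xx\cap B(c,r)=\emptyset$. Conversely, if $\xx\supseteq\yy$ misses
$B(c,r)$, then $c$ is a witness of radius $r$ for all pairs in $\yy$.
\end{proof}

\begin{proof}{Lemma~\ref{L:diff}}
Let $u,v\notin\zz$ be unrelated in $\zz\cup\{u,v\}$. By Lemma~\ref{L:ball},
\begin{equation}\label{e:far}
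d(\xi,v)>d(\xi,u)\qquad\mbox{for all }\xi\in C(u|\zz\cup\{u\}).
\end{equation}
So adding $v$ leaves the cell of $u$ unchanged, and
$\partial(u|\zz\cup\{v\})=\partial(u|\zz)$.

(a) It follows that a strictly Markov function satisfies (\ref{e:mixed}). Conversely,
(\ref{e:mixed}) allows us to delete the points of $\xx\setminus\partial(u|\xx)$ one at a
time, which gives $\nabla_uH(\xx)=\nabla_uH(\partial(u|\xx))$.

(b) Let $\zz$ be fine, so that $\sim$ and $\approx$ agree on its supersets. It suffices to
show that adding $v$ to $\zz$ or to $\zz\cup\{u\}$ does not change the relation between
distinct $a,b\in\partial(u|\zz)$. If $a\not\sim_\zz b$, this follows from monotonicity.
Otherwise, let $B$ be the open ball that Lemma~\ref{L:centre} assigns to $\{a,b\}$; we must
show that $v\notin B$. If $u\in B$, this follows from Lemma~\ref{L:ball}. If $u\notin B$,
then $\{a,b,u\}$ is a clique of $\zz\cup\{u\}$. By Lemma~\ref{L:centre} its three cells have
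a common point, and by (\ref{e:far}) that point remains a witness of $a$ and $b$ when $v$
is added. So again $v\notin B$.

On a tree only $\zz=\emptyset$ is not fine, and there (\ref{e:mixed}) is vacuous since
$u\sim_{\{u,v\}}v$. The last assertion now follows from (a).
\end{proof}

\begin{proof}{Lemma~\ref{L:adm}}
We may assume that $\Gamma$ has an arm, as otherwise $C_t(u)=\Gamma_t$ for all $u$.

(a) Let $\xi_1\in C_t(u)$ and $\xi_2\in C_t(v)$ lie on one piece, and let $\eta$ lie
between them. A geodesic from $\eta$ to a nearest tip passes through $\xi_1$ or $\xi_2$.
In the first case,
\[
D_t(\eta)\ge\delta(\eta,\xi_1)+D_t(\xi_1)\ge\delta(\eta,\xi_1)+\delta(\xi_1,u)\ge\delta(\eta,u),
\]
so $\eta\in C_t(u)$. In the second, $\eta\in C_t(v)$. The segment from $\xi_1$ to $\xi_2$ is
thus covered by two closed sets that both meet it, and these must intersect.

(b) Regard $\Gamma_s$ as a subspace of $\Gamma_t$. For $u\in\Gamma_t$, let $\bar u$ be its
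nearest point in $\Gamma_s$. We first show that
\begin{equation}\label{e:anchor}
W\cap C_s(\bar u)\subseteq C_t(u).
\end{equation}
If $u=\bar u$, this holds because $D_s\le D_t$ on $W$. Otherwise $u$ lies on some interval
$i$, and $\bar u$ is the $i$th tip of $\Gamma_s$. For $a\in W\cap C_s(\bar u)$ we then have
$(a,i)\in\Pi(s)\subseteq\Pi(t)$, whence $\delta(a,u)\le D_t(a)$.

Given $u,v\in\Gamma_t$, choose $\xi\in C_s(\bar u)\cap C_s(\bar v)$ and a piece $P$ of
$\Gamma_t$ containing $\xi$. If $u\in P$, then $C_t(u)$ meets $P$ in $u$. If not, a geodesic
from $\xi$ to $u$ leaves $P$ at some $a\in W$, and $a$ lies on its part from $\xi$ to
$\bar u$. As $D_s$ is $1$-Lipschitz, $a\in C_s(\bar u)$, and $a\in C_t(u)$ by
(\ref{e:anchor}). So $C_t(u)$ meets $P$ in either case. The same holds for $C_t(v)$, and (a)
applies.
\end{proof}

\begin{proof}{Lemma~\ref{L:round}}
The map $\pi:\Gamma_t\to L$ is $1$-Lipschitz. Near any point other than a tip, it is an
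isometry onto an open subset of $L$. Hence a path in $L$ that starts at $\pi(\xi)$ and has
length at most $D_t(\xi)$ lifts to a path of the same length from $\xi$. If the length is
less than $D_t(\xi)$, the lift avoids the tips.

(a) The case $j=0$ is trivial. For $j=(e,A)$, note that the open segment between two points
of an edge is an open ball around its midpoint. Let $j=(\Gamma,\Pi)$, $\yy\in\cY_j$ and
$t=t(\yy)$. For $u,v\in\Gamma_t$, take $\xi\in C_t(u)\cap C_t(v)$ and
$r=\max\{\delta(\xi,u),\delta(\xi,v)\}\le D_t(\xi)$. Then $\pi(u)$ and $\pi(v)$ lie in
$\bar B(\pi(\xi),r)$. Each point of $B(\pi(\xi),r)$ is the image of a point of $\Gamma_t$
other than a tip. Such an image is not in $\yy$, since $\yy\cap\Gamma=\emptyset$ and
$t\le\tau(\yy)$. So $(\yy,K_j(\yy))$ is a face.

Measurability needs comment only for $j=(\Gamma,\Pi)$. The map $\tau$ is measurable. Since
$Q$ is compact, the largest $t\in Q$ below a given vector exists on a closed set of vectors
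and is upper semicontinuous there. Embedding all $\Gamma_t$ in the compact space
$\Gamma_\ell$ shows that the admissible $t$ form a closed set, and that
$\{(t,x):x\in\pi(\Gamma_t)\}$ is closed. Together these facts imply that $\chi_j$ is
measurable.

(b) The set $S$ is path connected, for if $u,v\in S\cap\bar B(\xi,r)$ and
$B(\xi,r)\subseteq S$, then the geodesics from $\xi$ to $u$ and $v$ lie in $S$.

Suppose first that $S\cap V=\emptyset$. Then $S$ is an interval in the interior of an edge
$e$. Put $b_j(\yy)=1$ if $j=(e,A)$ for some $A$, $\yy\in\cY_j$ and
$S\subseteq K_j(\yy)\setminus\yy$, and zero otherwise. If $\xx$ meets $S$, all terms in
(\ref{e:void}) vanish. If not, exactly one does not vanish. For this term, $K_j(\yy)$ is the
closure of the component of $e\setminus(\xx\cup V)$ that contains $S$, the set $\yy$ consists
of its endpoints in $\xx$, and $A$ of the others.

Now suppose that $W=S\cap V\ne\emptyset$. Let $\Gamma$ consist of $W$ and the closed edges
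contained in $S$; it is connected because $S$ is path connected. For each arm, let $s_i$ be
the supremum of the lengths of the segments of $e_i$ that start at $a_i$ and lie in $S$. Let
$\Gamma_s^\circ$ be the union of $\Gamma$ and the attached intervals without their tips. We
have
\[
\pi(\Gamma_s^\circ)\subseteq S\subseteq\pi(\Gamma_s),
\]
the second inclusion by path connectedness. Since no edge outside $\Gamma$ is contained in
$S$, each $\pi(o_i)$ lies in the closure of $L\setminus S$, and each $u\in\Gamma_s^\circ$ is the
only preimage of $\pi(u)$ in $\Gamma_s$.

We claim that $s$ is admissible. For distinct $u,v\in\Gamma_s^\circ$, choose a ball
$B(\xi,r)\subseteq S$ with $\pi(u),\pi(v)\in\bar B(\xi,r)$. Then $r>0$, so $\xi\in S$ has a
preimage $\tilde\xi$. The open ball contains no $\pi(o_i)$, and therefore
$D_s(\tilde\xi)\ge r$. The geodesics from $\xi$ to $\pi(u)$ and $\pi(v)$ lift to paths from
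$\tilde\xi$, which must end in $u$ and $v$. Thus $\tilde\xi\in C_s(u)\cap C_s(v)$. As
$\Gamma_s^\circ$ is dense in the compact space $\Gamma_s$, the claim follows.

Take $j=(\Gamma,\Pi(s))$, put $b_j(\yy)=1\{\yy\in\cY_j,\ \yy\cap S=\emptyset\}$, and let the
coefficients for all other indices be zero. If a configuration $\xx$ misses $S$, then it
misses $\Gamma$ and $s\le\tau(\xx)$. Since $s\in Q$, the vector $t(\xx)$ exists and
$t(\xx)\ge s$. It is admissible by Lemma~\ref{L:adm}(b), and
$S\subseteq\pi(\Gamma_{t(\xx)})$. In particular, $b_j(\yy)=1$ implies $S\subseteq K_j(\yy)$.

Suppose that $\chi_j(\yy|\xx)b_j(\yy)=1$. Then $\xx\cap S\subseteq\yy\cap S=\emptyset$. From
$\xx\cap K_j(\yy)=\yy$ and $t(\yy)\le\tau(\yy)$ we get $t(\yy)\le\tau(\xx)$, so
$t(\yy)\le t(\xx)$. The reverse inequality holds because $\yy\subseteq\xx$. Hence
\begin{equation}\label{e:basis}
\yy=\xx\cap\pi(\Gamma_{t(\xx)}),
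\end{equation}
and the sum in (\ref{e:void}) has at most one non-zero term.

Conversely, let $\xx$ miss $S$ and define $\yy$ by (\ref{e:basis}). Then $t(\yy)\ge t(\xx)$.
For every arm, either $t_i(\xx)<\tau_i(\xx)$, or $t_i(\xx)=\tau_i(\xx)$ and then
$\tau_i(\yy)=\tau_i(\xx)$. So for small $\epsilon>0$ the vector
$(1-\epsilon)t(\xx)+\epsilon t(\yy)\in Q$ is at most $\tau(\xx)$. Maximality of $t(\xx)$
forces $t(\yy)=t(\xx)$. Therefore $\yy\in\cY_j$ and $\chi_j(\yy|\xx)b_j(\yy)=1$, which proves
(\ref{e:void}).
\end{proof}

\section{Proofs of the main theorems}\label{S:theorems}

\begin{proof}{Theorem~\ref{t:trunc}}
Here $\chi$ refers to $\approx$. If $n(\yy)\le1$, all indicators in (C1)--(C2) equal one. If
$\chi(\yy|\zz)=0$, they all vanish by monotonicity. In the remaining case,
Lemma~\ref{L:centre} provides a ball $B=B(c,r)$ with $r<g/6$ and $\yy\subseteq\bar B(c,r)$,
such that $\chi(\yy|\xx)=1\{\xx\cap B=\emptyset\}$ for $\xx\supseteq\yy$. In particular,
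$\zz\cap B=\emptyset$.

If adding $u$ changes the indicator, then $u\in B$, and Lemma~\ref{L:ball} gives
$u\approx_{\zz\cup\{u\}}y$ for all $y\in\yy$. This is (C1). If $u$ and $v$ are unrelated in
$\zz\cup\{u,v\}$, the same lemma shows that one of them lies outside $B$. Adding that point
has no effect on the indicator, and (C2) follows.
\end{proof}

\begin{proof}{Theorem~\ref{t:fine}}
For a function $G$ on all configurations, consider the condition
\begin{equation}\label{e:mixed2}
\nabla_u\nabla_vG(\zz)=0\quad\mbox{for all $\zz$ and all } u,v\notin\zz
\mbox{ with } u\not\approx_{\zz\cup\{u,v\}}v .
\end{equation}

\paragraph{Sums over truncated cliques}
For fixed $\yy$, the indicator that $\yy$ is contained in $\xx$ and is a $\approx$-clique of
$\xx$ satisfies (\ref{e:mixed2}). This is clear if $n(\yy)\le1$ or if the indicator vanishes
identically. Otherwise, by Lemma~\ref{L:centre}, it equals
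$1\{\yy\subseteq\xx,\ \xx\cap B(c,r)=\emptyset\}$. Its second difference can be non-zero only
if $u,v\in\yy\cup B(c,r)$ and $\zz\cap B(c,r)=\emptyset$, and then
$u\approx_{\zz\cup\{u,v\}}v$ by Lemma~\ref{L:ball}.

Conversely, let $G$ satisfy (\ref{e:mixed2}). Following \cite{BM}, define recursively
$\varphi(\yy)=G(\yy)-\sum_{\yy'\subsetneq\yy}\varphi(\yy')$ if $\yy$ is a $\approx$-clique of
itself, and $\varphi(\yy)=0$ otherwise. The difference between $G(\xx)$ and the sum of
$\varphi$ over the $\approx$-cliques of $\xx$ satisfies (\ref{e:mixed2}), and it vanishes if
$\xx$ is a $\approx$-clique of itself. Any other $\xx$ contains an unrelated pair, so the
difference vanishes everywhere by induction on $n(\xx)$. Note that $\varphi$ is measurable if
$G$ is, and vanishes on $\{\nu<n\}$ if $G$ does.

\paragraph{Part (a)}
If (\ref{e:clique}) holds for fine $\xx$, extend $p$ by taking the product over the
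$\approx$-cliques. The logarithm of the extension satisfies (\ref{e:mixed2}), and hence
(\ref{e:mixed}) for all $\zz$. By Lemma~\ref{L:diff}(a), the extension is strictly Markov.

For the converse, let $\cX$ be the family of fine configurations and $\cM$ the space of
measurable functions on $\cX$ that satisfy (\ref{e:mixed}) for fine $\zz$. It contains the
measurable sums over cliques and, by Lemma~\ref{L:diff}(b), the logarithms of positive,
measurable Markov functions. It therefore suffices to verify (A) of Lemma~\ref{L:select},
with the clique indicator as the only $\chi_j$.

Let $H\in\cM$ vanish on $\{\nu<n\}$. Let $\rho<g/6$ bound the covering radii of the finitely
many given configurations, and choose $\epsilon>0$ with $\rho+\epsilon<g/6$. Take a finite set
$X$ with $V\subseteq X\subset Z$ that cuts every edge into segments of length at most
$\epsilon$. For arbitrary $\xx$, put
\[
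G(\xx)=\sum_{T\subseteq X:\ X\setminus T\ {\rm fine}}\nabla_TH\bigl(\xx\cup(X\setminus T)\bigr).
\]
This is a linear combination of functions $\xx\mapsto H(\xx\cup\ww)$ with $\ww\subset Z$ fine.
Each of these vanishes on $\{\nu<n\}$. Each also satisfies (\ref{e:mixed2}): this is trivial if
$u$ or $v$ lies in $\ww$, and otherwise $u$ and $v$ remain unrelated in the fine configuration
$\zz\cup\ww\cup\{u,v\}$, where $\approx$ and $\sim$ agree. So $G$ is the sum over
$\approx$-cliques of a function $\varphi$ that vanishes on $\{\nu<n\}$. If $\xx\setminus Z=Y$
has $n$ points, only cliques containing $Y$ contribute. Property (A) follows once we show that
$G(\xx)=H(\xx)$ whenever $\xx$ has covering radius at most $\rho$.

By (\ref{e:mobius}), we need $\nabla_TH(\xx\cup(X\setminus T))=0$ if $X\setminus T$ is not
fine, and we may assume that $T\cap\xx=\emptyset$. Choose $\xi$ with
$d(\xi,X\setminus T)\ge g/6$, and $q\in\xx$ with $d(\xi,q)\le\rho$. All points of $X$ within
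distance $\epsilon$ of $q$ belong to $T$. Hence $q\notin X$, and $q$ is interior to a segment of
length at most $\epsilon$ with endpoints $u,v\in T$. The term under consideration is a signed
sum of differences $\nabla_u\nabla_vH(\zz)$ with $\zz\supseteq\xx$ and $u,v\notin\zz$. If $u$
and $v$ had a witness in $\zz\cup\{u,v\}$, the geodesics from it to $u$ and $v$ would avoid $q$
and have length at most $\rho$. Together with the segment, they would contain a cycle of length
at most $2\rho+\epsilon<g$, which is impossible. So all these differences vanish, and (A) holds.

The form of the product for generic $\xx$ follows from Lemmata~\ref{L:size} and~\ref{L:centre}.

\paragraph{Part (b)}
On a tree, the logarithm of a positive Markov function satisfies (\ref{e:mixed2}) by
Lemma~\ref{L:diff}, and so is a sum over cliques for all $\xx$.

If there is a cycle, let $p(\emptyset)=1$ and $p(\xx)=2$ otherwise. This function is strictly
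Markov because, $L$ being connected, $\partial(u|\xx)$ is empty only for $\xx=\emptyset$.
Suppose that (\ref{e:clique}) holds for all configurations in the segment $I$ of
Example~\ref{x:cycle}. Then $\gamma(\emptyset)=1$. For $a<b$ in $I$, put
\[
\psi(a,b)=\log\gamma(\{a,b\})+\tfrac12\log\gamma(\{a\})+\tfrac12\log\gamma(\{b\}).
\]
For $n\ge4$ and $x_1<\dots<x_n$ in $I$, the factorisation says that
\[
\psi(x_1,x_2)+\dots+\psi(x_{n-1},x_n)+\psi(x_1,x_n)=\log2 .
\]
Inserting a point $b$ between consecutive points $a<c$ gives
$\psi(a,c)=\psi(a,b)+\psi(b,c)$ for all $a<b<c$. The displayed equation then reduces to
$2\psi(x_1,x_n)=\log2$. Thus $\psi$ is a non-zero constant, which contradicts its additivity.
\end{proof}

\begin{proof}{Theorem~\ref{t:main}}
The statements about cliques follow from Lemmata~\ref{L:ball}, \ref{L:size}
and~\ref{L:round}(a).

\paragraph{Sufficiency}
Let $(\yy,K)$ be any face. The difference $\nabla_u\nabla_v$ of
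$\xx\mapsto1\{\xx\cap K=\yy\}$ at $\zz$ can be non-zero only if $u,v\in K$ and
$\zz\cap K\subseteq\yy$. In that case $u\sim_{\zz\cup\{u,v\}}v$, by the definition of a face and
Lemma~\ref{L:ball}. So the logarithm of (\ref{e:main}) satisfies (\ref{e:mixed}) for all $\zz$,
and $p$ is strictly Markov by Lemma~\ref{L:diff}(a).

\paragraph{Necessity}
Let $\cM$ be the space of measurable functions on all configurations that satisfy
(\ref{e:mixed}) for all $\zz$. By Lemma~\ref{L:diff}(a) and the first part, it suffices to
verify (A) of Lemma~\ref{L:select} for the $\chi_j$ of Definition~\ref{d:standard}. So let
$H\in\cM$ vanish on $\{\nu<n\}$, and let $Y\subset L\setminus Z$ have $n$ points. For finite
$T\subseteq X\subset Z$, put
\[
m_X(T)=\nabla_TH\bigl(Y\cup(X\setminus T)\bigr).
\]
Choose $X$ so large that the given configurations are of the form $Y\cup\ww$ with
$\ww\subseteq X$. By (\ref{e:mobius}),
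\begin{equation}\label{e:expand}
H(Y\cup\ww)=\sum_{T\subseteq X}m_X(T)\,1\{\ww\cap T=\emptyset\},\qquad\ww\subseteq X .
\end{equation}
We shall express each indicator that has a non-zero coefficient through standard faces whose
cliques contain $Y$. Fix $T$ with $m_X(T)\ne0$.

As $H$ vanishes on the finite subsets of $Y\cup Z$ that do not contain $Y$,
\[
m_X(T)=(-1)^n\,\nabla_{T\cup Y}H(X\setminus T).
\]
For distinct $u,v\in T\cup Y$, the right-hand side is a signed sum of differences
$\nabla_u\nabla_vH(\zz)$ with $X\setminus T\subseteq\zz\subseteq(X\cup Y)\setminus\{u,v\}$. One
of these is non-zero. For that one, $Y\subseteq\zz\cup\{u,v\}$, and $u$ and $v$ have a witness
$\xi$ in $\zz\cup\{u,v\}$ by (\ref{e:mixed}). Hence
\begin{equation}\label{e:wit}
d(\xi,u)=d(\xi,v)\le d\bigl(\xi,Y\cup(X\setminus T)\bigr).
\end{equation}

By (\ref{e:step}), $m_X(T)=m_{X\cup\{q\}}(T)+m_{X\cup\{q\}}(T\cup\{q\})$ for
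$q\in Z\setminus X$. Adding the points of $Z\setminus X$ one at a time, we therefore find
finite sets $X=X_0\subset X_1\subset\cdots$ with union $Z$, and subsets $T_k\subseteq X_k$, such
that
\[
T_0=T,\qquad T_{k+1}\cap X_k=T_k,\qquad m_{X_k}(T_k)\ne0 .
\]
Let $\sigma=\bigcup_kT_k$, let $F$ be the closure of $Y\cup(Z\setminus\sigma)$, and put
\[
S=\sigma\cup(L\setminus F).
\]
Then $S\cap X=T$ and $S\cap Y=\emptyset$. The set $L\setminus F$ is open and its points in the
dense set $Z$ belong to $\sigma$, so $S$ is contained in the closure of $\sigma$.

For distinct $u,v\in\sigma\cup Y$, apply (\ref{e:wit}) to $X_k$ and $T_k$ for all large $k$, and
pass to a convergent subsequence of witnesses. This yields $\xi\in L$ with
\begin{equation}\label{e:limit}
d(\xi,u)=d(\xi,v)\le d(\xi,F).
\end{equation}
For $u=v$ take $\xi=u$. By compactness, such a $\xi$ exists for all $u,v$ in the closure of
$\sigma\cup Y$. Since (\ref{e:limit}) implies $B(\xi,d(\xi,u))\subseteq S$, the set $S$ is round.
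Moreover, if $u\in Y$ and $v$ is another point of $\sigma\cup Y$, then $d(\xi,u)>0$, and a
geodesic from $\xi$ to $u$ lies in $S$ except for its endpoint. So $u$ belongs to the closure of
$S$.

If $\sigma=\emptyset$, then $S=T=\emptyset$, and the last observation forces $n\le1$. In this
case $1\{\ww\cap T=\emptyset\}=1=\chi_0(Y|Y\cup\ww)$.

If $\sigma\ne\emptyset$, then $S$ is a non-empty round set whose closure contains $Y$. For
$\xx=Y\cup\ww$ with $\ww\subseteq X$, Lemma~\ref{L:round}(b) gives
\[
1\{\ww\cap T=\emptyset\}=1\{\xx\cap S=\emptyset\}
=\sum_{j\in J}\sum_{\yy\subseteq\xx}\chi_j(\yy|\xx)\,b_j(\yy).
\]
In a non-zero term, the closed set $K_j(\yy)$ contains $S$, and so
$Y\subseteq\xx\cap K_j(\yy)=\yy$. We may therefore replace $b_j(\yy)$ by zero unless
$Y\subseteq\yy$.

Substituting these expressions in (\ref{e:expand}) proves (A). By Lemma~\ref{L:select},
$\log p=H_\varphi$ for a measurable $\varphi$, and (\ref{e:main}) holds with
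$\gamma_j=\exp\varphi_j$.
\end{proof}

\end{document}
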